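\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Two-Database Private Read-Update-Write with Constant Overhead for Polynomial-Size Batches of Polylogarithmic-Size Subpackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In federated learning (FL) with top $r$ sparsification, each user reads and updates only $k=rP$ of the $P$ subpackets of a model. Both the values and the positions must be hidden from the databases that store the model. We show that information theoretic privacy over many rounds costs only a constant factor in communication and storage, provided that $k\geq P^{\delta}$ for a fixed $\delta>0$ and that a subpacket has at least $\log^2P$ bits. Two non-colluding, honest-but-curious databases suffice. The users interact with the databases, but need no common key and no coordinator. Our first scheme has zero leakage and zero error, and meets the communication bound on average over the rounds. Our second scheme meets it in every round, and its leakage (in total variation) and error probability are at most $2^{-\sqrt{k}}$ per round. Equivalently, we obtain a two-server oblivious RAM with constant bandwidth overhead for such batches, without computational assumptions. For polynomially small $r$, the earlier information theoretic methods known to us reach constant overhead only with subpackets of polynomial size, or with more databases and subpackets of quasi-polylogarithmic size. The main idea is to store the model so that many requests can share one private information retrieval query, while the way they are grouped reveals nothing.
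\end{abstract}

\section{Introduction}

In federated learning (FL), a model is trained by many users who keep their data on their own devices. Top $r$ sparsification makes this affordable for large models: of the $P$ subpackets of the model, a user downloads and uploads only $k=rP$. The chosen positions depend on the user's data just as the values do, so a private scheme has to hide both.

Vithana and Ulukus \cite{VU} hide the positions with a secret permutation known to all users. The databases undo it with the help of noisy permutation matrices, whose size is quadratic in $P$. Permuting within segments shrinks the matrices but leaks information, which gives an achievable tradeoff between communication, storage and leakage. Secret-shared permutation matrices also remain a bottleneck in recent work on sparse secure aggregation \cite{TZT}. Moreover, the guarantee in \cite{VU} concerns one user in one round, as two users who update the same subpacket send the same permuted index. The question behind this line of work is whether an entire training process can be kept private with communication and storage of the same order as without privacy.

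The difficulty depends on the number of bits $w$ in a subpacket. Schemes based on private information retrieval (PIR) \cite{CGKS,JSJ,JJ} have constant overhead when $w$ is so large that the queries are negligible. Batch codes \cite{IKOS} reduce the length of a linear query from $P$ to roughly $1/r$ symbols per position. This is still polynomial in $P$ when $r$ is polynomially small, which is when sparsification saves the most.

Short subpackets have been studied under the name of oblivious RAM (ORAM) \cite{GO,OS}. Databases that only store and return memory cells incur a logarithmic overhead \cite{LN,LSY}. If they may compute, the two-server scheme of Abraham et al.\ \cite{AFNPR} and the three-server MetaDORAM \cite{FNO} have overhead $O(\log_dP)$, where $d$ is a parameter, for $w\geq d\cdot\mathrm{polylog}(P)$. This is $O(\log P/\log\log P)$ for polylogarithmic $w$, and it is constant only for $w=P^{\Omega(1)}$. Very recently, Ball, Podolskii and Prior \cite{BPP} obtained two-server PIR with $2^{O((\log\log P)^2)}$ bits of communication per retrieved bit, and three-server distributed point functions with keys of that length. The latter lead to constant overhead, but with more than two databases and with subpackets at least as long as the keys. With pseudorandom generators, two databases and $O(w+\kappa\log(2/r))$ bits per position suffice, where $\kappa$ is the security parameter \cite{GI,Cui}.

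In this work, we obtain a bound of this last form without computational assumptions, with $\log P$ in place of $\kappa$. If $k\geq P^\delta$ for a fixed $\delta>0$, two honest-but-curious databases and
\begin{align}
O\big(w+\log(2/r)\log P\big)
\end{align}
bits per position suffice, with $O(P(w+\log P))$ bits of storage. The bound holds on average over the rounds with perfect privacy, or in every round with negligible leakage and error. Hence the overhead is constant for $w\geq\log^2P$. For two databases and polynomially small $r$, this is an exponential reduction in the subpacket size needed for constant overhead.

Our schemes use many known ORAM tools. The closest construction is MetaDORAM \cite{FNO}, which also gives each written item a random single-use tag, keeps pad-encrypted items in a hierarchy of replicated tables, and selects the right table by PIR. We also use trees of pointers \cite{DMN,SCSL}, single-use memories \cite{CNS}, a bit-reversed sweep \cite{Gentry}, and routing through buckets \cite{Bucket}. In \cite{AFNPR,FNO}, every access pays for its own PIR query, so the number of tables is limited by the subpacket size. The new step is to group the requests of a batch by table and to send one query per group. The number of tables can then be a power of $k$, and a constant number of levels is enough.

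The databases see the groups. For this to be harmless, the query must depend only on when an item was written, and not on its tag. Ordinary hash tables do not have this property, because the slot that an item occupies depends on the tags. We therefore store each table as an interpolating polynomial, the simplest oblivious key-value store \cite{OKVS}.

\section{Problem Formulation}

A model $W=(W_1,\dots,W_P)$, with subpackets of $w$ bits, is kept by $N\geq2$ databases. The databases follow the protocol and do not communicate with each other. In each round $t=0,1,\dots$, a new user chooses a set $A^{[t]}$ of at most $k=rP$ positions. It learns the subpackets at these positions and replaces them by values of its choice. An FL iteration that reads one set and adds updates to another takes two rounds, with $r$ equal to the larger of the two sparsification rates. The model starts at zero, and any other initial model can be loaded in $\lceil1/r\rceil$ rounds.

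A user has private randomness and a private link to each database, over which it may exchange several messages. It knows $t$, but inherits no key or state from other users. The message lengths in each round are fixed in advance. Let $\mathcal D$ denote the private data and the training randomness of all users. In an error-free execution, $\mathcal D$ determines all sets $A^{[t]}$ and all values that are read and written.

\emph{Privacy and security:} For a set $\mathcal C$ of databases, let $V_{\mathcal C}^{[T]}$ consist of their randomness and all their messages up to the end of round $T-1$. The leakage is at most $\epsilon$ if, for every $\mathcal C$ with $|\mathcal C|\leq N-1$, there is a distribution $Q$ such that
\begin{align}
d_{\mathrm{TV}}\big(\mathrm{Law}(V_{\mathcal C}^{[T]}\mid\mathcal D=x),\,Q\big)\leq\epsilon\quad\text{for every }x.
\end{align}
Zero leakage gives $I(\mathcal D;V_{\mathcal C}^{[T]})=0$. This condition covers the positions, the updates and the model itself, jointly over all rounds. As in \cite{VU}, privacy is required against the databases and not against other users.

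\emph{Correctness:} The error probability is the largest probability, over the values of $\mathcal D$, that some user in the first $T$ rounds reads a wrong value.

\emph{Communication and storage costs:} The communication cost of a round is the total number of bits sent over all links in both directions. The storage cost is the largest number of bits held by a database.

Logarithms are to base $2$. The constants in $O(\cdot)$ depend only on $N$, and on $\delta$ when it is assumed that $k\geq P^\delta$.

\section{Main Result}

\begin{theorem}\label{main}
Fix $N\geq2$. Let $P$ be sufficiently large, let $\log^6P\leq k=rP\leq P$ and $w\geq1$, and put
\begin{align}
c=\frac{\log P}{\log k},\qquad b=w+\log(2/r)\log P.
\end{align}
There are two schemes, each with $O(\log(2/r))$ message exchanges per round, that achieve the guarantees in Table~\ref{tab} for every number of rounds $T$. In case 1, the communication cost is the average over the first $T$ rounds, for any $T\geq1/r$. Case 2 is preceded by $O(1/r)$ data-independent setup rounds that obey the same cost bound.

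Conversely, every scheme with error probability at most $1/2$ communicates at least $kw-1$ bits in each round after the first.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
case & communication cost & storage cost & leakage and error\\
\hline
1 & $O(ckb)$ on average & $O(cP(w+\log P))$ & $0$\\
\hline
2 & $O(c^2kb)$ in every round & $O(c^2P(w+\log P))$ & at most $T2^{-\sqrt k}$\\
\hline
\end{tabular}
\caption{Achievable costs when any $N-1$ of the $N$ databases may collude.}
\label{tab}
\end{table}

\begin{remark}
If $k\geq P^\delta$, then $c\leq1/\delta$. If also $w\geq\log(2/r)\log P$, for which $w\geq\log^2P$ suffices, both schemes communicate $O(kw)$ bits and store $O(Pw)$ bits. These orders are optimal even without privacy. In this range there is therefore no tradeoff between communication, storage and leakage beyond constant factors.
\end{remark}

\begin{remark}
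For fixed $N$ and $r$, our communication cost is $O(k(w+\log P))$, the same order as in \cite{VU}. The storage is nearly linear in $P$ instead of quadratic, and privacy holds across rounds. On the other hand, our constants are larger and our users must interact. Also, the databases can no longer choose popular positions for the downlink, since they learn nothing about popularity. Each user chooses what to read. A list of $k$ suggested positions can be passed from user to user in secret-shared form at a cost of $O(k\log P)$ bits.
\end{remark}

\begin{remark}
Two databases are necessary, as a single database could learn the model by simulating a user. With static storage, $X$-secure $T$-private retrieval has asymptotic capacity zero when the two collusion thresholds add up to $N$ or more \cite{JSJ}. Here both thresholds equal $N-1$. There is no contradiction, because our storage changes after every read.
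\end{remark}

\begin{remark}
With two databases, one cannot simply add increments to additive shares of the model, even with a coordinator. The argument is the standard one against two-server point functions (cf.\ \cite{GI}). Let the subpackets lie in an abelian group of order $2^w$. Suppose that, with zero leakage, the databases compute sequences $Y_1,Y_2$ of $T$ increments whose sum is the sequence $\Delta$ of sparse updates. Neither law depends on $\Delta$, so the law of $Y_1$ is invariant under translation by every $\Delta$. It is therefore uniform, and for $\Delta=0$ we get $I(Y_1;Y_2)=TPw$. Given its initial state and its messages, the view of database 1 is independent of that of database 2. An initial state of $S$ bits and $C$ bits of communication per round must thus satisfy $S+TC\geq TPw$.
\end{remark}

\section{Proposed Schemes}

\subsection{General Schemes With an Example}

A string is \emph{shared} if the databases hold $N$ strings that are uniformly random subject to having it as their XOR. Every upload of a shared string uses fresh randomness. Thus any $N-1$ of the new shares are uniform, and independent of the string and of everything that happened before.

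By increasing $k$ and $P$ by constant factors, which does not affect the estimates below, we assume that $k$ is a power of two and that $P=k2^h$ with $1\leq h\leq\log(2/r)$. Put $K=2k$.

Both schemes are assembled from simpler objects that we call \emph{stores}. A store with lifetime $n$ holds records, which are elements of a field $\mathbb F=\mathbb F_{2^u}$. In each round, the user first withdraws at most $K$ records and then deposits exactly $K$ records. A deposit returns a \emph{handle} of $O(\log P)$ bits, which is needed to withdraw the record. A record deposited in round $\tau$ has \emph{age} $t-\tau$ in round $t$.

The \emph{schedule} of a store lists, for each round and in order, the records that are withdrawn. Each is named by the round of its deposit and its position among the $K$ deposits of that round. A schedule is \emph{valid} if no record is withdrawn twice and every withdrawal happens at an age between $1$ and $n$. A store has to work only for valid schedules.

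\emph{From stores to the model:} Place the subpackets at the leaves of $k$ complete binary trees of depth $h$. The content of a leaf is its subpacket. The content of any other node is the pair of handles of its children. A child that has never been deposited has the handle $\bot$, and its content is understood to be $0$ if it is a leaf and $(\bot,\bot)$ otherwise.

The $k$ roots are kept in a shared array, with initial contents $(\bot,\bot)$. For $1\leq i\leq h$, the nodes of depth $i$ are kept in store $i$, which has lifetime $n=2^i$. Its record length $u_i$ is chosen with $u_i\geq\log(8nK)$ and
\begin{align}\label{lengths}
u_i=O(\log P)\quad(i<h),\qquad u_h=w+O(\log P).
\end{align}

In round $t$, the user marks the leaves in $A^{[t]}$. In each tree, it also marks the leaf reached from the root by following the $h$ lowest bits of $t$, least significant bit first. It then marks all ancestors of marked leaves, so at most $K$ nodes of each depth are marked. It proceeds as follows.
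\begin{enumerate}
\item It downloads all roots. For $i=1,\dots,h$, it withdraws from store $i$ the marked nodes of depth $i$ whose handles are not $\bot$, listed from left to right.
\item It reads and changes the subpackets in $A^{[t]}$.
\item For $i=h,\dots,1$, it deposits the marked nodes of depth $i$ from left to right, followed by zero records up to a total of $K$. It writes the new handles into the parents. Finally, it uploads all roots in shared form.
\end{enumerate}

\begin{lemma}\label{tree}
If the stores return the correct records on valid schedules, then all reads are correct. Moreover, all schedules are valid, and they are functions of $A^{[0]},A^{[1]},\dots$ alone.
\end{lemma}

\begin{proof}
A parent is marked whenever one of its children is, and the handle of an unmarked child is copied unchanged. By induction, the latest copy of each node therefore holds the handles of the latest copies of its children. A withdrawn copy is replaced in the same round, so it is never withdrawn again. The low bits of $t$ run through all paths of length $i$ in any $2^i$ consecutive rounds. Hence a node of depth $i$ is withdrawn at most $2^i$ rounds after its deposit. Finally, the marked nodes and their order depend only on $t$ and $A^{[t]}$.
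\end{proof}

It remains to construct a store whose lifetime $n\leq P/k$ is a power of two.

\medskip
\textbf{Case 1:} We divide time into \emph{epochs} of $n$ rounds. In a valid schedule, a withdrawn record comes from the current or the previous epoch. All data belonging to an epoch is erased at the end of the next one.

Let $d$ be the largest power of two with $d\leq k^{1/3}$. Define
\begin{align}
e_0=0,\qquad e_j=d+d^2+\dots+d^j,\qquad\theta_j=d^j+e_j<3d^j.
\end{align}
The \emph{levels} are the indices $j=0,\dots,J-1$ for which $\theta_j\leq n$. Thus $1\leq J\leq1+\log n/\log d=O(c)$. A \emph{window} of level $j$ is a set of rounds of the form $\{md^j,\dots,(m+1)d^j-1\}$. It lies inside one epoch, since $d^j$ divides $n$.

Every window will have a table that contains the records deposited during it. We require the table of a level $j$ window to be complete by the end of the $e_j$th round after its last round. It is then available whenever one of its records has age at least $\theta_j$. The delay is needed only in case 2.

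A record of age $x\in\{1,\dots,n\}$ is read from the level $j$ with $\theta_j\leq x<\theta_{j+1}$. Call a table \emph{active} in round $t$ if this rule selects it for some age. The ages assigned to level $j$ form an interval of length less than $3d^{j+1}$, so at most $3d+1$ tables of each level are active. The number of active tables is therefore at most
\begin{align}\label{active}
D=(3d+1)J=O(ck^{1/3}),\qquad\text{and hence}\qquad D\leq\sqrt K.
\end{align}
The last inequality holds for large $P$ because $k^{1/6}=\Omega(\log P)=\Omega(c\log k)$. The set of active tables depends only on $t$.

\emph{Initialization:} Each epoch has $M=8nK$ \emph{serial numbers} and $M$ \emph{tickets}. Both are the integers $0,\dots,M-1$, and we identify the tickets with distinct elements of $\mathbb F$. A fixed public rule assigns $K$ serial numbers to the deposits of each round of the epoch. It assigns $2K$ further serial numbers, called \emph{fillers}, to each round of this epoch and of the next one. This uses $5nK\leq M$ distinct serial numbers.

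The first user of the epoch draws a uniform bijection $\pi$ from serial numbers to tickets. For each ticket $a$, it draws a vector $Z(a)=(Z_0(a),\dots,Z_{J-1}(a))$ of independent uniform pads in $\mathbb F$. It uploads two shared arrays,
\begin{align}\label{arrays}
\text{the pad array }\big(Z(a)\big)_{a<M}\qquad\text{and}\qquad\text{the ticket list }\big(\pi(s),Z(\pi(s))\big)_{s<M}.
\end{align}

\emph{Writing Phase:} In round $\tau$, the user downloads the $K$ entries of the ticket list that are assigned to the deposits of this round. For a record $v$ with ticket $a$, it uploads the shared \emph{note}
\begin{align}
\big(a,\ v+Z_0(a),\ \dots,\ v+Z_{J-1}(a)\big).
\end{align}
The handle of the record is $(\tau\bmod2n,\ a)$. Together with the current round, it determines the age of the record as long as that age is at most $n$.

Suppose that $\tau$ is the last round of a level $j$ window $I$. The user then downloads the ticket and the level $j$ component of each of the $Kd^j$ notes of $I$. The tickets are distinct, so there is a unique polynomial $F_I$ over $\mathbb F$ of degree less than $Kd^j$ such that
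\begin{align}\label{interp}
F_I(a)=v+Z_j(a)\quad\text{for every record $v$ deposited during $I$ with ticket $a$}.
\end{align}
This polynomial is the table of $I$. The user sends it to all databases in the clear.

\emph{Reading Phase:} Let $g$ be the largest power of two with $g\leq\sqrt K$, and let $G=2K/g$. The following steps are carried out once for the current epoch and once for the previous epoch, if there is one. They are carried out even if no record of that epoch is wanted.

The user downloads the $2K$ filler tickets that the epoch assigns to this round, and prepares $G$ groups of $g$ slots each. It goes through the active tables of the epoch in a fixed order. For each table, it puts the tickets of the records wanted from that table into as few new groups as possible, in the order of the schedule. If $m_I$ records are wanted from the table of $I$, then by \eqref{active} the number of groups used is
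\begin{align}
\sum_I\left\lceil\frac{m_I}{g}\right\rceil\leq\frac Kg+D\leq G.
\end{align}
The user fills all remaining slots with the filler tickets, taken in order.

Each group has a \emph{selector} $z$, a binary vector indexed by the active tables of the epoch. It is the unit vector of the table that the group reads, or zero if the group contains only fillers. The user sends the $2K$ tickets to all databases in the clear, and uploads the $G$ selectors in shared form. For a slot with ticket $a$, let $z^{(\nu)}$ be the share of its group's selector that database $\nu$ holds. This database returns its share of entry $a$ of the pad array, together with
\begin{align}
R_\nu(a)=\sum_Iz^{(\nu)}_IF_I(a).
\end{align}
Suppose that the slot asks for a record $v$ from the level $j$ window $I^*$. Since $\mathbb F$ has characteristic two, \eqref{interp} gives
\begin{align}
\sum_{\nu=1}^NR_\nu(a)=F_{I^*}(a)=v+Z_j(a).
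\end{align}
The user subtracts $Z_j(a)$ and obtains $v$. The store thus makes no errors.

As a small illustration, take three active tables, four groups of two slots, wanted tickets $a_1,\dots,a_4$, and filler tickets $f_1,f_2,\dots$. Two possible situations are shown below.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
tables of the records & groups & selectors\\
\hline
$1,1,1,3$ & $(a_1,a_2),(a_3,f_1),(a_4,f_2),(f_3,f_4)$ & $100,\ 100,\ 001,\ 000$\\
\hline
$2,2,2,2$ & $(a_1,a_2),(a_3,a_4),(f_1,f_2),(f_3,f_4)$ & $010,\ 010,\ 000,\ 000$\\
\hline
\end{tabular}
\end{center}
In both, a database receives eight distinct random tickets and four uniform vectors of three bits. It knows that the wanted records within a group come from one table, but it cannot associate any ticket with any table.

\emph{Costs:} For each epoch, the selectors of a round have at most $GD\leq4K$ bits in total. This is a constant number of bits per request, whereas a separate query for each request would have up to $D$ bits. The rest of the reading phase and the deposits take $O(JK)$ symbols of $\mathbb F$ per round. A level $j$ table takes $O(Kd^j)$ symbols once every $d^j$ rounds. The initialization takes $O(JnK)$ symbols once every $n$ rounds. The first $T$ rounds of the store therefore cost $O((T+n)cKu)$ bits, and its storage is $O(cnKu)$ bits.

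We sum over the $h$ stores. By \eqref{lengths},
\begin{align}\label{sums}
\sum_{i=1}^hKu_i=O(kb),\qquad\sum_{i=1}^h2^iKu_i=O\big(P(w+\log P)\big).
\end{align}
Since $n=O(1/r)$ and the roots take only $O(k\log P)$ bits, we obtain the costs of case 1. Each store needs $O(1)$ exchanges per round, which gives $O(h)$ exchanges in total.

\medskip
\textbf{Case 2:} In case 1, a user who initializes an epoch or builds a large table communicates much more than the average. We now split these two operations into \emph{tasks}, each of which handles $O(K)$ array entries. The reading phase, the notes and the handles are unchanged.

\emph{Initialization:} The arrays \eqref{arrays} are prepared during the $n$ rounds that precede their epoch. For the first epoch, these are setup rounds. First, $M/K$ tasks generate the pads, $K$ tickets at a time. They upload the pad array and a second shared array $(a,Z(a))_{a<M}$. Then each database privately draws a uniform permutation of the $M$ positions, and the users apply these $N$ permutations to the second array, one after the other. The result is a ticket list. Its bijection $\pi$ is uniform and independent of any $N-1$ of the private permutations.

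To apply a permutation, we use the theorem of Bene\v{s} \cite{Benes}. For $M$ a power of two, every permutation of $M$ positions is a product of $2\log M-1$ layers, where each layer swaps some pairs of positions that differ only in one bit, and this bit depends only on the number of the layer. Any $\log K$ consecutive layers involve at most $\log K$ bits. They therefore act separately on $M/K$ sets of $K$ positions, and these sets do not depend on the permutation.

In one task, the user downloads the shared entries of one such set. It learns from the owner of the permutation how to rearrange them, which takes $K\log K$ bits. It then uploads the rearranged entries in shared form. There are $O((M/K)\log M/\log K)=O(cn)$ tasks in total, and we perform them in order, $O(c)$ per round. Each takes $O(JK)$ symbols.

\emph{Writing Phase:} The table of a level $j$ window $I$ now consists of $d^{j+1}$ \emph{buckets}. Ticket $a$ belongs to bucket $a\bmod d^{j+1}$. A bucket has capacity $B=2K/d$ and two parts:
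\begin{enumerate}
\item a shared array of the notes of $I$ that belong to it, padded with blank notes to length $B$;
\item a polynomial of degree less than $B$, sent to all databases in the clear, and chosen uniformly among those that satisfy \eqref{interp} for these notes.
\end{enumerate}
We let $F_I(a)$ denote the value at $a$ of the polynomial of the bucket to which $a$ belongs. Every database can compute this value, which is all that the reading phase needs.

A level $0$ table has $d$ buckets and is built by the user who makes the deposits. A level $j\geq1$ table is built from the $d$ tables of level $j-1$ that its window contains, with one task for each residue $\rho$ modulo $d^j$. In this task, the user downloads the array of bucket $\rho$ from each of these $d$ tables, which is $dB=2K$ notes. It splits the notes into $d$ new buckets according to their tickets modulo $d^{j+1}$, and uploads both parts of each new bucket.

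The last of the $d$ smaller tables is complete $e_{j-1}$ rounds after the window ends. We perform one task in each of the following $d^j$ rounds, and finish after $e_{j-1}+d^j=e_j$ rounds, as required. Level $j$ windows end $d^j$ rounds apart, so each round has at most one such task per level.

If more than $B$ notes belong to a bucket, we say that it \emph{overflows}, and the excess notes are dropped. Later users ignore any malformed handles, and the message lengths stay the same. As long as no bucket overflows, \eqref{interp} holds and the store is correct.

\emph{Costs:} Each round has $O(c)$ tasks of $O(cK)$ symbols each, so it costs $O(c^2Ku)$ bits per store. At most three epochs are stored at any time, and each takes $O(c^2nKu)$ bits. Now \eqref{sums} gives the costs of case 2. The tasks of different stores run in parallel and add $O(c)$ exchanges, where $c\leq\log(2/r)$.

\begin{lemma}\label{overflow}
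Let $\mathcal E$ be the event that a bucket built in the first $T$ rounds overflows in some store. Then $\mathcal E$ is determined by the bijections $\pi$, and $\Pr(\mathcal E)\leq T2^{-\sqrt k}$.
\end{lemma}

\begin{proof}
The $Kd^j$ deposits of a level $j$ window have fixed serial numbers. Their tickets are thus determined by $\pi$, and form a uniform subset of the $M$ tickets. Since $d^{j+1}$ divides $M$, the number of these tickets in a given bucket is hypergeometric with mean $\mu=K/d\geq2k^{2/3}$. Chernoff bounds hold for sampling without replacement \cite{Hoeffding}, so this number exceeds $B=2\mu$ with probability at most $\exp(-\mu/3)$. All stores together build at most $hJd=O(k^{2/3})$ buckets per round. For large $P$, the union bound gives
\begin{align}
\Pr(\mathcal E)\leq T\cdot O(k^{2/3})\exp\left(-\tfrac23k^{2/3}\right)\leq T2^{-\sqrt k}.
\end{align}
\end{proof}

Lemmas~\ref{tree} and~\ref{overflow} give the error probabilities in Table~\ref{tab}.

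\subsection{Information Leakage}

Fix $T$, a value of $\mathcal D$, and a set $\mathcal C$ of at most $N-1$ databases. The messages that $\mathcal C$ receives are of three kinds: shares, table polynomials, and the tickets sent in the reading phases. Their numbers, lengths and order depend only on the round. Every shared entry that a user downloads is at a position determined by the round or by one of these tickets. Hence $V_{\mathcal C}^{[T]}$ is a fixed function of these messages and, in case 2, of the private permutations of $\mathcal C$.

Let $Q$ be the law of this function when its arguments are drawn independently as follows. All shares and private permutations are uniform. All polynomials are uniform subject to their degree bounds. For each store and each epoch, the sequence of all tickets sent is a uniform sequence of distinct tickets of the prescribed length. The law $Q$ does not depend on $\mathcal D$.

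\medskip
\textbf{Case 1:} We first condition on the bijections $\pi$ of all stores and epochs. The scheme makes no errors. By Lemma~\ref{tree}, every deposited record, including the handles that it contains, is then fixed. So are the selectors and the tickets sent. In particular, none of them depends on the pads.

Consider the table of a level $j$ window. By \eqref{interp}, its values at $Kd^j$ fixed distinct points are fixed records plus the pads $Z_j(a)$. Each ticket belongs to at most one deposit, and each deposit belongs to one window of each level. Thus each pad enters at most one of the conditions \eqref{interp}, and the prescribed values of all tables are independent and uniform. Interpolation is a bijection between these values and the coefficients. Hence all table polynomials are independent and uniform.

If we condition on the pads as well, then every shared string is fixed, and the shares received by $\mathcal C$ are independent and uniform. It follows that the polynomials and the shares have the joint law prescribed by $Q$, and that they are independent of the bijections.

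It remains to find the law of the tickets. Fix a store and an epoch. The tickets sent for this epoch, in their order of transmission over all rounds, are
\begin{align}\label{sequence}
\pi(s_1),\ \pi(s_2),\ \dots,\ \pi(s_m)
\end{align}
for some serial numbers $s_1,\dots,s_m$. The table from which a record is read depends only on the current round and the round of its deposit. The groups are filled in the order of the schedule. Therefore $s_1,\dots,s_m$ are determined by the schedule, which by Lemma~\ref{tree} is determined by $\mathcal D$. They do not depend on any of the bijections.

These serial numbers are also distinct, because the schedule is valid and each filler belongs to a single round. Since $\pi$ is uniform, for any distinct tickets $a_1,\dots,a_m$,
\begin{align}
\Pr\big(\pi(s_1)=a_1,\dots,\pi(s_m)=a_m\big)=\frac{(M-m)!}{M!}.
\end{align}
Different stores and epochs have independent bijections. Hence $V_{\mathcal C}^{[T]}$ has law $Q$, and the leakage is zero.

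\medskip
\textbf{Case 2:} Define an ideal view as follows. Draw all private permutations as in the scheme. Use the tickets \eqref{sequence}, with the serial numbers of an error-free execution. Draw the polynomials and the shares independently and uniformly. At least one database is outside $\mathcal C$, so the bijections $\pi$ are uniform, mutually independent, and independent of the private permutations of $\mathcal C$. The ideal view therefore has law $Q$.

Now condition on any values of all private permutations for which $\mathcal E$ does not occur. The real execution makes no errors, so its records are fixed and its tickets are the ideal ones. As in case 1, the prescribed values of all bucket polynomials are independent and uniform. Evaluation at no more than $B$ distinct points is a surjective linear map on the polynomials of degree less than $B$, and a uniform preimage of a uniform value under such a map is uniform. Thus the bucket polynomials are independent and uniform, and so are the shares received by $\mathcal C$.

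The real and ideal views consequently have the same conditional law outside $\mathcal E$. By Lemma~\ref{overflow}, their total variation distance is at most $\Pr(\mathcal E)\leq T2^{-\sqrt k}$.

\subsection{Converse}

Let the user of round $t-1$ write independent uniform values to $k$ positions, and let the user of round $t$ read these positions. The randomness of the second user is independent of the values. If it receives $m$ bits, then for each value of its randomness it has at most $2^m$ possible outputs, so it is correct with probability at most $2^{m-kw}$. An error probability of at most $1/2$ therefore requires $m\geq kw-1$. This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

We studied private reading and writing of $k=rP$ subpackets per round over an entire training process. For $k\geq P^\delta$ and $w\geq\log(2/r)\log P$, two non-colluding, honest-but-curious databases achieve the non-private orders of communication and storage. The leakage is zero if the communication cost is averaged over the rounds, and negligible if it is bounded in every round. The gain comes from sharing each PIR query among many requests, which is safe because the choice of table is independent of the revealed tickets.

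Three questions remain open. For $w=O(\log P)$, our cost exceeds $k(w+\log P)$ by a factor of order $\log(2/r)$, and we do not know whether this is necessary. For $k=P^{o(1)}$, our overhead is not constant. Finally, we do not know whether two databases can achieve zero leakage, zero error and constant overhead in every round simultaneously for subpackets of this size.

\begin{thebibliography}{99}

\bibitem{VU} S.~Vithana and S.~Ulukus. Private read-update-write with controllable information leakage for storage-efficient federated learning with top $r$ sparsification. arXiv:2303.04123, 2023.

\bibitem{TZT} H.~Tang, J.~Zhu, and X.~Tang. Secure aggregation with top-$K$ sparsification in decentralized federated learning. arXiv:2606.10780, 2026.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 1998.

\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A. Jafar. Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval. \emph{IEEE Transactions on Information Theory}, 2019.

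\bibitem{JJ} Z.~Jia and S.~A. Jafar. $X$-secure $T$-private federated submodel learning with elastic dropout resilience. \emph{IEEE Transactions on Information Theory}, 2022.

\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Batch codes and their applications. In \emph{STOC}, 2004.

\bibitem{GO} O.~Goldreich and R.~Ostrovsky. Software protection and simulation on oblivious RAMs. \emph{Journal of the ACM}, 1996.

\bibitem{OS} R.~Ostrovsky and V.~Shoup. Private information storage. In \emph{STOC}, 1997.

\bibitem{LN} K.~G. Larsen and J.~B. Nielsen. Yes, there is an oblivious RAM lower bound! In \emph{CRYPTO}, 2018.

\bibitem{LSY} K.~G. Larsen, M.~Simkin, and K.~Yeo. Lower bounds for multi-server oblivious RAMs. In \emph{TCC}, 2020.

\bibitem{AFNPR} I.~Abraham, C.~W. Fletcher, K.~Nayak, B.~Pinkas, and L.~Ren. Asymptotically tight bounds for composing ORAM with PIR. In \emph{PKC}, 2017.

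\bibitem{FNO} B.~Hemenway Falk, D.~Noble, and R.~Ostrovsky. MetaDORAM: Info-theoretic distributed ORAM with less communication. In \emph{ITC}, 2025.

\bibitem{BPP} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem{GI} N.~Gilboa and Y.~Ishai. Distributed point functions and their applications. In \emph{EUROCRYPT}, 2014.

\bibitem{Cui} J.~Cui, C.~Chen, T.~Ye, and L.~Wang. Practical and light-weight secure aggregation for federated submodel learning. arXiv:2111.01432, 2021.

\bibitem{DMN} I.~Damg{\aa}rd, S.~Meldgaard, and J.~B. Nielsen. Perfectly secure oblivious RAM without random oracles. In \emph{TCC}, 2011.

\bibitem{SCSL} E.~Shi, T.-H.~H. Chan, E.~Stefanov, and M.~Li. Oblivious RAM with $O((\log N)^3)$ worst-case cost. In \emph{ASIACRYPT}, 2011.

\bibitem{CNS} T.-H.~H. Chan, K.~Nayak, and E.~Shi. Perfectly secure oblivious parallel RAM. In \emph{TCC}, 2018.

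\bibitem{Gentry} C.~Gentry, K.~A. Goldman, S.~Halevi, C.~Jutla, M.~Raykova, and D.~Wichs. Optimizing ORAM and using it efficiently for secure computation. In \emph{PETS}, 2013.

\bibitem{Bucket} G.~Asharov, T.-H.~H. Chan, K.~Nayak, R.~Pass, L.~Ren, and E.~Shi. Bucket oblivious sort: An extremely simple oblivious sort. In \emph{SOSA}, 2020.

\bibitem{OKVS} G.~Garimella, B.~Pinkas, M.~Rosulek, N.~Trieu, and A.~Yanai. Oblivious key-value stores and amplification for private set intersection. In \emph{CRYPTO}, 2021.

\bibitem{Benes} V.~E. Bene\v{s}. Optimal rearrangeable multistage connecting networks. \emph{Bell System Technical Journal}, 1964.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

\end{thebibliography}
\end{document}
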